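# Equivariant Multilayer Perceptrons without Inverses

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant Multilayer Perceptron (MLP) with one regular hidden layer is a universal approximator for every finite group. The same network is defined for any finite monoid, and so for cropping, masking and resampling, but the averaging argument behind its universality needs inverses. This paper determines what remains true without them. We classify the finite monoids for which a regular hidden layer is universal. For some monoids, including a commutative one with six elements, no equivariant MLP is universal, whatever its depth, hidden layers or activation. A single max-pooling layer restores universality for every finite monoid. Finally, we characterize the maps that equivariant MLPs can approximate and show that one high-order hidden layer approximates all of them. As a consequence, universality is decidable.

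## 1. Introduction

Ravanbakhsh (2020) proved that an equivariant MLP is universal once its hidden units are indexed by the elements of the symmetry group. Such a *regular* layer evaluates each neuron on every transformed copy of the input. The output layer then undoes the transformations and averages. Many transformations of data cannot be undone: a shift pushes pixels out of an image, a mask erases entries, and resampling duplicates some points while dropping others. This is why the convolutional corollary of that theorem uses cyclic padding. However, the definition of the network never mentions an inverse. *For which systems of non-invertible transformations is it still universal?*

For groups, universality has been obtained by symmetrization (Yarotsky, 2018; Ravanbakhsh, 2020) and with high-order tensors (Maron et al., 2019; Keriven & Peyré, 2019). Pacini et al. (2025a;b) describe what is lost with smaller hidden layers and what depth recovers. In that setting, a failure of universality can always be repaired by enlarging the hidden layer.

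Equivariance to semigroups appears in Worrall & Welling (2019) and Portilheiro (2022), and categorical formulations appear in Gavranović et al. (2024). Maruyama (2025; 2026) gives sufficient conditions for universality of category- and poset-equivariant networks, built from layers designed for those settings. We know of no necessary and sufficient condition for ordinary equivariant MLPs beyond groups, and of no earlier example in which all of them fail.

Several of our tools are borrowed. Sandwich matrices come from the semisimplicity theorem of Munn and Ponizovskii; see Steinberg (2016). The link between their one-sided invertibility and projective modules is known (Margolis & Steinberg, 2011). Our rounding operator is the extension of Lovász (1983), and the passage from polynomials to high-order layers follows Maron et al. (2019). That the identities of the maximum and the median have only degenerate smooth solutions is folklore; see Taylor (2000) for the general subject of identities on spaces. Max pooling for point sets goes back to Qi et al. (2017), and Bueno & Hylton (2021) compare it with averaging.

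### 1.1. Summary of Results

Theorem 3.1 classifies the finite monoids for which a regular hidden layer is universal for all inputs and outputs. The condition can be checked from the multiplication table. It holds for groups, which recovers the theorem of Ravanbakhsh (2020), for all inverse monoids, and for some monoids whose algebra is not semisimple.

Theorem 4.1 gives monoids for which no choice of depth or hidden layers is universal. Theorem 4.3 shows that max pooling always removes the obstruction.

Theorem 5.2 identifies the closure of all equivariant MLPs with $n$ input units, and shows that one hidden layer of order $n^{2n}$ attains it. Order $\lfloor n^2/4\rfloor$ can be necessary, whereas order $n$ suffices for a permutation group. We do not close the gap between these two bounds.

## 2. Preliminaries

Let $M$ be a finite monoid. An *$M$-set* is a nonempty finite set $X$ with a left action of $M$. The monoid transforms signals $x\in\mathbb R^X$, and functions $\varphi$ of signals, by
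$$(xm)_i=x_{mi},\qquad (m\varphi)(x)=\varphi(xm).$$
The second action extends linearly to the monoid algebra $\mathbb RM$. We write $\mathbb RX$ for the left $\mathbb RM$-module with basis $X$. For a nonempty left ideal $I$, the $M$-set $M/I$ is obtained from $M$ by collapsing $I$ to a fixed point $*$.

### 2.1. Equivariant Maps

A map $\psi:\mathbb R^X\to\mathbb R^Y$ is *equivariant* if $\psi(xm)=\psi(x)m$, that is,
$$\psi_{my}=m\psi_y\qquad\forall m\in M,\ y\in Y. \tag{1}$$
The equivariant affine maps $\mathbb R^H\to\mathbb R^Y$ are therefore
$$z\mapsto\Big(b_y+\sum_{h\in H}\lambda(y)_h\,z_h\Big)_{y\in Y},\tag{2}$$
where $\lambda:\mathbb RY\to\mathbb RH$ is a module homomorphism and $b_{my}=b_y$.

### 2.2. Equivariant MLPs

Fix a continuous non-polynomial activation $\sigma$. An *equivariant MLP* alternates maps of the form (2) with pointwise applications of $\sigma$. A hidden layer *of type $H$* consists of any number of channels, each a copy of $H$. It is *regular* if $H=M$ under left multiplication. It has *order $D$* if $H=X^D$ with the diagonal action.

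Limits are uniform on compact sets. It suffices to consider cubes $[-a,a]^X$, which $M$ maps into themselves. A class of networks is *universal* if every continuous equivariant map is a limit of its members. We use the theorem of Leshno et al. (1993) that the functions $\sigma(\langle w,z\rangle+\beta)$ span a dense subspace of $C(\mathbb R^d)$.

Invariant functions need no new theory. If an invariant $\varphi$ depends on exactly the coordinates in $E\subseteq X$, then $\varphi=m\varphi$ gives $E\subseteq mE$. So $M$ permutes $E$, and the theorem for groups applies. The difficulty lies in equivariant outputs.

### 2.3. Strong Orbits and Sandwich Matrices

Two points of an $M$-set lie in the same *strong orbit* if each can be mapped to the other. A strong orbit $O$ spans a module $\mathbb RO$, in which $mo$ is read as zero whenever it leaves $O$.

Two elements of $M$ lie in the same *$\mathcal J$-class* if they generate the same two-sided ideal. The monoid is *von Neumann regular* if every $\mathcal J$-class contains an idempotent. For an idempotent $e$ with class $J_e$, put
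$$L_e=J_e\cap Me,\quad R_e=J_e\cap eM,\quad G_e=J_e\cap eMe,\quad I_e=MeM\setminus J_e .$$
We use the following standard facts (Steinberg, 2016, Chapter 1).

- Every element of $M$ has an idempotent power.
- $I_e$ is a two-sided ideal or is empty.
- $G_e$ is a group with identity $e$. It acts freely on the right of $L_e$ and on the left of $R_e$.
- Each $l\in L_e$ has an $r\in R_e$ with $rl=e$, and each $r\in R_e$ has such an $l$. Moreover $J_e=L_eR_e$.

Choose representatives $r_i$ and $l_j$ for the $G_e$-orbits on $R_e$ and $L_e$. The *sandwich matrix* $P_e$, with entries in $\mathbb RG_e$, is
$$P_e(i,j)=\begin{cases}r_il_j&\text{if }r_il_j\in G_e,\\0&\text{otherwise.}\end{cases}$$
The *support* of $l\in L_e$ is $\{r\in R_e: rl\in G_e\}$. The columns of $P_e$ have distinct zero patterns exactly when any two elements $l,l'$ with equal support satisfy $l'\in lG_e$.

## 3. Universality for Regular Hidden Layers

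**Theorem 3.1.** *For a finite monoid $M$ the following are equivalent.*

*(a) For all $M$-sets $X,Y$, equivariant MLPs with a single regular hidden layer are universal.*

*(b) For all $M$-sets $X,Y$, equivariant MLPs of any depth whose last hidden layer is regular are universal.*

*(c) $M$ is von Neumann regular, and every $P_e$ has a right inverse over $\mathbb RG_e$ and has columns with distinct zero patterns.*

*(d) The module $\mathbb RY$ is projective for every $M$-set $Y$.*

*Proof.* By (1), each channel of a regular layer has the form $(m\varphi_c)_{m\in M}$ for a continuous function $\varphi_c$. So a network whose last hidden layer is regular computes
$$\hat\psi_y=b_y+\sum_c\lambda_c(y)\,\varphi_c,\qquad \lambda_c\in\operatorname{Hom}(\mathbb RY,\mathbb RM).\tag{3}$$
Clearly (a) implies (b).

**(d) implies (a).** The surjection onto $\mathbb RY$ from the free module with basis $Y$ splits. Hence there are homomorphisms $\lambda_c:\mathbb RY\to\mathbb RM$ with $y=\sum_{c\in Y}\lambda_c(y)c$. Every equivariant $\psi$ then satisfies $\psi_y=\sum_c\lambda_c(y)\psi_c$. On the right side, approximate each $\psi_c$ on a cube by a combination of neurons $\sigma(\langle w,x\rangle+\beta)$. Each neuron gives the regular channel $(\sigma(\langle w,xm\rangle+\beta))_{m\in M}$, and the $\lambda_c$ give the output layer.

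**(c) implies (d).** We first show that for every two-sided ideal $I$, the algebra $\mathbb RI$ has a right identity. We use induction on $|I|$, starting from the empty set. Let $J_e$ be a maximal $\mathcal J$-class in $I$. Put $I'=I\setminus J_e$, and let $\varepsilon'$ be a right identity of $\mathbb RI'$. Let $Q$ be a right inverse of $P_e$, and put
$$\eta=\sum_{j,k}l_jQ_{jk}r_k .$$
Then $r_i\eta\equiv r_i$ modulo $\mathbb RI'$. Every element of $J_e$ is a left multiple of some $r_i$, so $I(1-\eta)\subseteq\mathbb RI'$. Thus $I(1-\eta)(1-\varepsilon')=0$, and $\varepsilon=\eta+\varepsilon'-\eta\varepsilon'$ is a right identity of $\mathbb RI$.

It follows that $\mathbb RM/\mathbb RI\cong\mathbb RM(1-\varepsilon)$ is projective. Therefore so is $\mathbb RL_e=(\mathbb RM/\mathbb RI_e)e$, for every idempotent $e$.

Next let $O$ be a strong orbit of $Y$. Among the elements $m$ with $mO\cap O\ne\emptyset$, choose one with $MmM$ minimal. There are $o\in O$ and $m'\in M$ with $m'mo=o$. The idempotent power $e$ of $m'm$ fixes $o$. By minimality, every element of $I_e$ moves all of $O$ out of $O$. Hence $l\mapsto lo$ defines a surjective homomorphism $\mathbb RL_e\to\mathbb RO$.

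Suppose $lo=l'o$. For $r\in R_e$ we have $rl\in G_e$ exactly when $rlo\in O$. So $l$ and $l'$ have the same support, and $l'=lg$ with $g\in G_e$. Multiplying by an $r$ with $rl=e$ gives $go=o$. Thus $\mathbb RO\cong\mathbb R[L_e/K]$, where $K$ is the stabilizer of $o$ in $G_e$. Averaging over $K$ on the right shows that this is a direct summand of $\mathbb RL_e$, so it is projective. Finally, $\mathbb RY$ has a filtration whose quotients are the modules $\mathbb RO$, so it is projective too.

**(b) implies (c).** The argument has four steps.

*Step 1: a consequence of universality.* Let $I$ be a nonempty proper two-sided ideal, and put $B=\mathbb RM/\mathbb RI$. Let $\mathcal A\subseteq B$ be the image of the two-sided ideal $\{u\in\mathbb RM:Iu=0\}$. We claim that
$$z\in B,\quad z\mathcal A=0\quad\Longrightarrow\quad z=0.\tag{4}$$

Take $X=Y=M/I$, and let $\varphi$ be any continuous function that vanishes on constant signals. Then $I\varphi=0$, so $\psi_m=m\varphi$ and $\psi_*=0$ define an equivariant map. In (3) we have $b_1=b_*$, and hence
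$$\hat\psi_1-\hat\psi_*=\sum_cu_c\varphi_c,\qquad u_c=\lambda_c(1-*),\qquad Iu_c=0 .$$
By (b), $\varphi$ is a limit of such sums.

Fix $x\in\mathbb R^X$ with distinct entries, and let $\bar x$ be the constant signal with value $x_*$. Then $xm=\bar x$ for $m\in I$, while the signals $xm$ with $m\notin I$ are distinct and non-constant. Write $z=\sum_{m\notin I}z_mm$ and define
$$\Lambda(f)=\sum_{m\notin I} z_m\big(f(xm)-f(\bar x)\big).$$
If $Iu=0$, then $zu\in\mathbb RI$ by the hypothesis of (4). For every $f$ this gives
$$\Lambda(uf)=\sum_{k\in M}(zu)_k\big(f(xk)-f(\bar x)\big)=0 .$$
Passing to the limit, $\Lambda(\varphi)=0$. The values $\varphi(xm)$ for $m\notin I$ are arbitrary, so $z=0$.

*Step 2: every $\mathbb RI$ has a right identity.* We use downward induction on nonempty two-sided ideals, starting from $I=M$. For proper $I$, choose a $\mathcal J$-class $J$ outside $I$ such that $I'=I\cup J$ is an ideal. Let $\varepsilon$ be a right identity of $\mathbb RI'$.

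For $m\in J$, the equation $m\varepsilon=m$ gives some $t\in I'$ with $mt=m$. The idempotent power $e$ of $t$ also satisfies $me=m$, so $e\notin I$ and $J=J_e$.

With $B$ and $\mathcal A$ as in Step 1, $e\mathcal Ae$ is an ideal of the semisimple algebra $eBe=\mathbb RG_e$. Suppose it is proper. Then some nonzero $z\in eBe$ satisfies $z\mathcal Ae=0$. The image of $\mathbb RI'$ in $B$ is $BeB$, which contains $z\mathcal A$ and the image of $\varepsilon$. Hence
$$z\mathcal A=z\mathcal A\varepsilon\subseteq z\mathcal ABeB=z\mathcal AeB=0,$$
contradicting (4). So $e\in\mathcal A$, and therefore $\varepsilon\in\mathcal A$.

Also $1-\varepsilon\in\mathcal A$, because $I(1-\varepsilon)=0$. Thus $1\in\mathcal A$. This means that $1=u+\varepsilon_0$ with $Iu=0$ and $\varepsilon_0\in\mathbb RI$, and $\varepsilon_0$ is the required right identity.

*Step 3: regularity and right inverses.* Applied to $I'=MmM$, the second paragraph of Step 2 gives an idempotent in the class of any $m$. So $M$ is von Neumann regular.

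Now write a right identity of $\mathbb R[MeM]$ as $\sum_{j,k}l_jQ_{jk}r_k$ modulo $\mathbb RI_e$, with $Q_{jk}\in\mathbb RG_e$. Multiplying by $r_i$ on the left gives $r_i=\sum_k(P_eQ)_{ik}r_k$. Since $G_e$ acts freely on $R_e$, the matrix $P_eQ$ is the identity.

*Step 4: distinct zero patterns.* Suppose $l,l'\in L_e$ have the same support but $l'\notin lG_e$.

Call two elements $k,k'\in L_e$ equivalent if $mk\in L_e\Leftrightarrow mk'\in L_e$ for all $m\in M$. Then $l$ and $l'$ are equivalent. Indeed, if $ml\in L_e$, choose $r\in R_e$ with $rml=e$. Then $rm$ lies in the support of $l$, hence in that of $l'$, which forces $ml'\in L_e$. The converse is symmetric.

Let $X=Y$ consist of the equivalence classes together with a fixed point $*$, which receives every product that leaves $L_e$. Let $o$ be the class of $e$. For any $\lambda\in\operatorname{Hom}(\mathbb RY,\mathbb RM)$, the element $u=\lambda(o-*)$ satisfies $eu=u$ and $lu=l'u$. Write $u=u'+u''$, with $u'$ supported on $R_e$ and $u''$ on $I_e$. Comparing the parts supported on $J_e$ gives $lu'=l'u'$.

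Left multiplication by $l$ is injective on $R_e$. Moreover $lR_e$ and $l'R_e$ are disjoint: if $lr=l'r'$ and $rk=e$ with $k\in L_e$, then $l=l'(r'k)$ with $r'k\in G_e$. So $u'=0$.

Since $I_e$ sends all of $X$ to $*$, equation (3) now shows that $\hat\psi_o-\hat\psi_*$ depends only on $x_*$. The identity map of $\mathbb R^X$ cannot be approximated, contradicting (b). ∎

Restricting to faithful actions would not change the classification. One can add a copy of $M$ to $X$ and $Y$ in each counterexample and set the new inputs to zero.

### 3.1. Universality for Inverse Monoids

Condition (d) holds whenever $\mathbb RM$ is semisimple. By the Munn–Ponizovskii theorem, this happens exactly when $M$ is von Neumann regular and every $P_e$ is invertible. It is the case for inverse monoids, which are the monoids of partial bijections closed under reversal (Steinberg, 2016). It is also the case for all square matrices of a given size over a finite field (Kovács, 1992).

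**Corollary 1.** *A single regular hidden layer is universal for every finite inverse monoid and every full matrix monoid over a finite field.*

Partial bijections of a pixel grid act on the grid with one extra site $*$, whose entry $x_*$ is the padding value. So the corollary covers masking, cropping, and the monoid of shifts in all directions with constant padding.

**Example 1 (Beyond semisimplicity).** Let
$$P=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.$$
Let $M$ consist of $1$, $0$ and the six pairs $(j,i)$ with $j\le3$ and $i\le2$. The product $(j,i)(j',i')$ is $(j,i')$ if $P_{ij'}=1$, and is $0$ otherwise. The only sandwich matrix larger than $1\times1$ is $P$, which satisfies (c) but is not invertible. So the regular layer is universal although $\mathbb RM$ is not semisimple. The opposite monoid has sandwich matrix $P^\top$, and its regular layer is not universal.

## 4. Failure of Universality at Every Depth

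When the regular layer fails, one might hope that other hidden layers succeed. Let $\mathcal T_n$ be the monoid of all self-maps of $[n]=\{1,\dots,n\}$, which resamples a list of $n$ numbers.

**Theorem 4.1.** *In each case below, some continuous equivariant map has sup-distance at least $1/2$ on the unit cube from every equivariant MLP, for all depths, hidden $M$-sets and continuous activations.*

*(i) $M=\mathcal T_n$ with $n\ge3$, $X=[n]$, and $Y$ is the set of nonempty subsets of $X$. Here every equivariant MLP outputs one and the same constant on all subsets of size at most $n-2$.*

*(ii) $M$ is a certain commutative monoid with six elements, $|X|=6$ and $|Y|=3$.*

*Proof.* Replacing the activation by a polynomial approximation preserves equivariance. Hence
$$\text{every equivariant MLP is a limit of equivariant polynomial maps.}\tag{5}$$
The constraints derived below pass to limits, so it is enough to derive them for a polynomial $\psi$.

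(i) The value $\psi_Z(x)$ depends only on the set $x(Z)$. To see this, let $m$ retract $X$ onto $Z$, and let $\bar x$ list the $k$ elements of $x(Z)$ in its first $k$ positions. Then $xm=\bar xm'$ for some $m'$ with $m'Z=[k]$. By (1), $\psi_Z(x)=\psi_Z(xm)=\psi_{[k]}(\bar x)$. Write $\psi_Z(x)=F(x(Z))$.

Fix a set $T$ of at most $n-3$ reals. The polynomial $f(a,b,c)=F(T\cup\{a,b,c\})$ is symmetric, so its three partial derivatives at $(a,a,a)$ have a common value $p$. Differentiating $f(a,a,b)=f(a,b,b)$ at $b=a$ gives $p=2p$, so $p=0$. Thus $F(T\cup\{a\})$ does not depend on $a$. Moving one element at a time shows that $F$ is constant on sets of size at most $n-2$.

The map $\psi_Z(x)=\max_{i\in Z}x_i$ is equivariant, and its output on a singleton takes both values $0$ and $1$.

(ii) Let $M=\{1,a_0,a_1,a_2,a_3,0\}$, where every product of two non-identity elements is $0$. Let $X=\{1,2,3,p,q,*\}$ and $Y=\{y,y',*\}$. For $i\in\{1,2,3\}$ put $a_ji=q$ if $i=j$, and $a_ji=p$ otherwise. Put $a_jy=y'$. All remaining actions of non-identity elements give $*$.

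The map
$$\psi_y=\operatorname{median}(x_1,x_2,x_3),\qquad \psi_{y'}=x_p,\qquad \psi_*=x_*$$
is equivariant. For an equivariant polynomial map, let $f(x_1,x_2,x_3)$ be its $y$-component with the other inputs set to zero. By (1),
$$f(b,a,a)=f(a,b,a)=f(a,a,b)=f(a,a,a).$$
So the gradient of $f$ vanishes on the diagonal, and $f(a,a,a)$ is constant. The median of $(a,a,a)$ is $a$. ∎

The same constraints hold for every continuously differentiable equivariant model. For MLPs, (5) extends them to non-smooth activations. An unconstrained ReLU network computes the maximum exactly, but one with equivariant layers cannot approximate it.

### 4.1. Equivariant Rounding

To obtain positive results we need an approximation scheme that commutes with all maps of index sets. Fix a grid $S=\{s_0<\dots<s_k\}$. For $1\le j\le k$, let $\rho_j$ be the ramp that is $0$ below $s_{j-1}$, is $1$ above $s_j$, and is linear in between. For $0<t<1$, define $\operatorname{rd}_t:\mathbb R\to S$ by requiring that $\operatorname{rd}_t(a)\ge s_j$ exactly when $\rho_j(a)>t$. For a function $f$ on $S^X$, put
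$$\tilde f(x)=\int_0^1f(\operatorname{rd}_t\circ x)\,dt .$$

**Lemma 4.2.** *The function $\tilde f$ is a continuous extension of $f$, and $\widetilde{mf}=m\tilde f$. If $f$ is the restriction of a continuous function $\varphi$, then $\tilde f\to\varphi$ uniformly on $[s_0,s_k]^X$ as the mesh tends to zero with the endpoints fixed.*

*Proof.* Rounding fixes $S$ and moves each point of $[s_0,s_k]$ by at most the mesh. It also satisfies $\operatorname{rd}_t\circ(xm)=(\operatorname{rd}_t\circ x)m$. Only continuity remains.

For $u\in\{0,\dots,k\}^X$, let $\chi_u$ be the indicator of $\{x\in S^X:x_i\ge s_{u_i}\ \forall i\}$. By triangularity, these form a basis of the functions on $S^X$. With $W(u)=\{(i,j):1\le j\le u_i\}$ we have
$$\tilde\chi_u(x)=\min_{(i,j)\in W(u)}\rho_j(x_i),\tag{6}$$
where the empty minimum is $1$. This is continuous. ∎

### 4.2. Universality with Max Pooling

A *max-pooling layer* $\mathbb R^H\to\mathbb R^{H'}$ assigns to each $h'\in H'$ a nonempty window $W(h')\subseteq H$, with $W(mh')=mW(h')$, and outputs the maximum over each window. Such a layer is equivariant.

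**Theorem 4.3.** *For every finite monoid and all $M$-sets $X,Y$, the following architecture is universal: a one-hidden-layer MLP applied to each input entry separately, then one max-pooling layer, then one equivariant affine map.*

*Proof.* Let $M$ act on $U=\{0,\dots,k\}^X$ by $(mu)_{i'}=\max\{u_i:mi=i'\}$, where the empty maximum is $0$. Then $m\chi_u=\chi_{mu}$ and $W(mu)=mW(u)$.

Given an equivariant $\psi$, expand its restriction to $S^X$ as $\psi_y=\sum_u\lambda(y)_u\chi_u$. The expansion is unique, so $\lambda:\mathbb RY\to\mathbb RU$ is a module homomorphism. By (6),
$$\tilde\psi_y(x)=\lambda(y)_0-\sum_{u\neq0}\lambda(y)_u\max_{(i,j)\in W(u)}\big(-\rho_j(x_i)\big).$$
Since $mu=0$ only when $u=0$, the first term is an invariant bias. Approximating each $-\rho_j$ by a univariate MLP gives the stated architecture. Lemma 4.2 completes the proof. ∎

## 5. Universality on Product Spaces

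We return to MLPs without pooling and determine what they can approximate. Put $n=|X|$. Say that a map has *order $d$* if
$$\psi_y(x)=b_y+\sum_c\sum_{h\in X^d}\lambda_c(y)_h\,\varphi_c(x\circ h).\tag{7}$$
Here $b$ is invariant, $\lambda_c\in\operatorname{Hom}(\mathbb RY,\mathbb R[X^d])$, and $x\circ h=(x_{h_1},\dots,x_{h_d})$. Such a map is equivariant for any functions $\varphi_c$.

Every equivariant polynomial map of degree at most $d$ has order $d$. Indeed, its homogeneous components are equivariant. In degree $j\ge1$, sending $x_{i_1}\cdots x_{i_j}$ to the average of the reorderings of $(i_1,\dots,i_j)$ is a module homomorphism. Pad the tuples to length $d$ by repeating their first entry, and take $\varphi(z)=z_1\cdots z_j$.

The main step is a degree bound that depends on neither $M$ nor $Y$.

**Lemma 5.1.** *Let $T$ be a set of at most $n+1$ reals. Every equivariant polynomial map agrees on $T^X$ with an equivariant polynomial map of degree at most $n^{2n}$.*

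*Proof.* Write the map in the form (7). By a *flat* we mean the subspace of vectors in $\mathbb R^d$ that are constant on the blocks of a partition of $[d]$ into at most $n$ blocks. Flats are closed under intersection, and each $x\mapsto x\circ h$ maps linearly into a flat. So it suffices to replace each $\varphi=\varphi_c$ by a function on the union of the flats which agrees with $\varphi$ at points of $T^d$ and is a polynomial of degree at most $n^{2n}$ on each flat.

Put $N_k=n^{2(n-k)}$. For $k=1,\dots,n$ we construct a polynomial $f_V$ on each flat $V$, of degree at most $n^{2n}$, with two properties:

- $(A_k)$ If $U\subseteq V\subseteq W$ are flats and $\dim U\le k$, then $f_W|_V-f_V$ vanishes to order $N_k$ at every point of $U$.
- $(B_k)$ If $\dim U\le k$, then $f_U=\varphi$ on $U\cap T^d$.

Taking $U=V$ in $(A_n)$ shows that the final polynomials glue to the required function.

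For $k=1$, let $p$ be a polynomial of degree at most $n$ that interpolates $s\mapsto\varphi(s,\dots,s)$ on $T$. Take $f_V(z)=p(z_1)$ for all $V$.

Now let $k\ge2$ and assume $(A_{k-1})$ and $(B_{k-1})$. Put $N=N_k$ and $E=N_{k-1}-N=(n^2-1)N$. Fix a flat $U$ of dimension $k$, and write $z=u+w$ with $u\in U$ and $w\perp U$. Let $\Delta(u)$ be the product of the pairwise differences of the $k$ block values of $u$. Choose a degree-preserving linear projection $\pi$ from the polynomials on $U$ onto the multiples of $\Delta^E$.

*Compatible expansions along $U$.* For $V\supseteq U$, let $t_V(u,w)$ be the part of $f_V$ of degree less than $N$ in $w$. Let $\pi$ act on its coefficients, which are polynomials in $u$. Both operations commute with restriction between flats that contain $U$.

Each factor of $\Delta$ defines a flat of dimension $k-1$. By $(A_{k-1})$, the coefficients of $t_W|_V-t_V$ vanish to order at least $E$ on these flats, so they are multiples of $\Delta^E$. Hence
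$$(t_W-\pi t_W)|_V=t_V-\pi t_V\qquad(U\subseteq V\subseteq W).\tag{8}$$

*Values on $U$.* Choose a multiple $g$ of $\Delta^E$ such that $f_U-\pi f_U+g=\varphi$ on $U\cap T^d$. Where $\Delta=0$, this holds by the induction hypothesis. At the other points it is arranged by interpolation, and we can take
$$\deg g\le E\binom k2+kn\le n^{2n-2}+n^2\le n^{2n}.$$

*A correction that leaves the other flats alone.* For $V\supseteq U$, let $a(z)$ be the product of the differences of block values, over all pairs of $V$-blocks that lie in different $U$-blocks. It vanishes on every flat in $V$ that does not contain $U$. Up to sign, $a(u)$ is a product of factors of $\Delta$, each with exponent at most $n^2/4$. Therefore $a(u)^{2N-1}$ divides $\Delta^E$.

Let $q$ be the univariate polynomial of degree at most $2N-1$ with $s^N\mid q(s)$ and $(s-1)^N\mid q(s)-1$. Define
$$c_{U,V}(z)=q\!\left(\frac{a(z)}{a(u)}\right)\big(g(u)-\pi t_V(u,w)\big).$$
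The second factor is a multiple of $\Delta^E$, so $c_{U,V}$ is a polynomial. The first factor is homogeneous of degree zero, so $\deg c_{U,V}\le n^{2n}$.

The polynomial $c_{U,V}$ is divisible by $a(z)^N$. It therefore vanishes to order $N$ on every flat in $V$ of dimension at most $k$ other than $U$. Also $c_{U,V}-(g-\pi t_V)$ is divisible by $(a(z)-a(u))^N$, so it vanishes to order $N$ on $U$.

Finally, replace $f_V$ by $f_V+\sum_Uc_{U,V}$, where the sum runs over the $k$-dimensional flats $U\subseteq V$. To order $N$ along such a $U$, the new polynomial equals $t_V-\pi t_V+g$. So (8) and the choice of $g$ give $(A_k)$ and $(B_k)$ at $U$. Along smaller flats nothing has changed to order $N$, and both properties persist. ∎

**Theorem 5.2.** *Let $M$ be any finite monoid and let $D=n^{2n}$. For a continuous equivariant $\psi:\mathbb R^X\to\mathbb R^Y$ the following are equivalent.*

*(i) $\psi$ is a limit of equivariant MLPs, with arbitrary depths and hidden $M$-sets.*

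*(ii) For every set $T$ of at most $n+1$ reals, $\psi$ agrees on $T^X$ with an equivariant polynomial map.*

*(iii) $\psi$ is a limit of equivariant MLPs with a single hidden layer of order $D$.*

*Proof.* The restrictions of equivariant polynomial maps to $T^X$ form a finite-dimensional space, which is closed. So (i) implies (ii) by (5). Clearly (iii) implies (i).

Assume (ii), and let $S$ be any grid. For $T\subseteq S$, let $g_T:S\to S$ fix the points of $T$ and send all others to $s_0$. For $x\in S^X$, inclusion–exclusion gives
$$\psi(x)=\sum_{T'\subseteq S}\ \sum_{T\subseteq T'}(-1)^{|T'\setminus T|}\,\psi(g_T\circ x).$$
The inner sum vanishes if $T'$ contains a value that $x$ does not take. We may therefore keep only the terms with $|T'|\le n$.

In those terms, $g_T\circ x$ takes values in $T\cup\{s_0\}$, a set of size at most $n+1$. On that smaller grid, (ii) and Lemma 5.1 express $\psi$ in the form (7) with $d=D$. Absorbing $g_T$ into the functions $\varphi_c$ and summing shows that $\psi$ has order $D$ on all of $S^X$.

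Rounding commutes with $x\mapsto x\circ h$. Hence $\tilde\psi$ has the form (7) with the continuous functions $\tilde\varphi_c$ on $\mathbb R^D$. Approximate these by combinations of neurons. Each neuron gives a channel $(\sigma(\langle w,x\circ h\rangle+\beta))_{h\in X^D}$ of order $D$, and the $\lambda_c$ give the output layer. By Lemma 4.2, $\tilde\psi$ is close to $\psi$ on any given cube once $S$ is wide and fine enough. ∎

**Corollary 2.** *Equivariant MLPs from $\mathbb R^X$ to $\mathbb R^Y$ are universal if and only if every equivariant map $\{0,\dots,n\}^X\to\mathbb R^Y$ is the restriction of an equivariant polynomial map of degree at most $n^{2n}$. Universality is therefore decidable by a rank computation over $\mathbb Q$.*

*Proof.* An equivariant map on this grid extends to a continuous equivariant map by Lemma 4.2. So necessity follows from Theorem 5.2 and Lemma 5.1.

Conversely, let $\psi$ be continuous and equivariant, and let $T$ be a nonempty set of at most $n+1$ reals. Choose a polynomial $g$ that maps $T$ injectively into $\{0,\dots,n\}$, and a left inverse $g':\{0,\dots,n\}\to T$. If an equivariant polynomial map $p$ interpolates $x\mapsto\psi(g'\circ x)$, then $\psi(x)=p(g\circ x)$ on $T^X$. This is condition (ii). ∎

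**Example 2 (Quadratic order can be necessary).** Let $M=\mathcal T_n$ act on $X=[n]$, with $n\ge2$. Split $X$ into parts $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $I$ be the left ideal $\{m:mA\cap mB\neq\emptyset\}$, let $Y=M/I$, and put
$$R(x)=\prod_{i\in A,\,j\in B}(x_i-x_j).$$

A $\mathcal T_n$-invariant function is constant. So an equivariant map amounts to a constant $\psi_*$ and a function $\psi_1$ that equals this constant wherever $R=0$. On any finite grid, $\psi_1=\psi_*+Rp$ for some polynomial $p$. By Theorem 5.2, equivariant MLPs are universal.

Now suppose that networks whose last hidden layer has order $D$ are universal. Let $e$ collapse $A$ to a point $a\in A$ and $B$ to a point $b\in B$. The target with $\psi_1=R$ and $\psi_*=0$ has $\psi_e\ne\psi_*$. Hence some $\lambda\in\operatorname{Hom}(\mathbb RY,\mathbb R[X^D])$ gives a vector $v=\lambda(1-*)$ with $ev\neq0$. Note that $Iv=0$.

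Choose $h^0\in\{a,b\}^D$ with $(ev)_{h^0}\ne0$. Put $\ell_t(s)=s$ if $h^0_t=a$, and $\ell_t(s)=1-s$ otherwise. The polynomial
$$\sum_{h\in X^D}v_h\prod_{t=1}^D\ell_t(x_{h_t})$$
has degree at most $D$, and takes the nonzero value $(ev)_{h^0}$ at the indicator of $A$. It is annihilated by $I$, so it is divisible by $R$. Therefore $D\ge\lfloor n^2/4\rfloor$.

The regular layer of $\mathcal T_n$ is $X^n$. For $n\ge5$ it is thus not universal for this output, although a hidden layer of higher order is.
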